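# A Pigeonhole Proof for Robust k-Center and k-Supplier

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the robust $k$-center problem we place $k$ centers in a metric space so as to serve $p$ of the $n$ clients within the smallest possible radius. Charikar, Khuller, Mount and Narasimhan showed that a greedy algorithm approximates this radius within a factor of 3, also when some centers are forbidden or when centers must come from a set of suppliers. We prove their theorem, for the same algorithm and all three problems, by a single count. A run of the algorithm that leaves $u$ clients uncovered yields an integer $t$ and a set of $u+kt$ clients, of which no center can serve more than $t$ within the guessed radius. The count uses no induction, charging or exchange argument.

## 1 Introduction

Clustering with outliers asks for a good solution for most of the clients, and leaves the choice of those clients to the algorithm. In the min-max version we are given a set $V$ of $n$ *clients* and a nonempty set $F$ of $m$ *permitted centers*, in a metric space with distance $d$. We are also given integers $k$ and $p$ between $1$ and $n$. A solution is a set $S\subseteq F$ of at most $k$ centers. Its *cost* is the least $r$ such that at least $p$ clients lie within distance $r$ of $S$. We write $OPT$ for the minimum cost.

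The case $F=V$ is the *robust $k$-center problem*. The case $F\subseteq V$ is the version with *forbidden centers*, and the general case is the *robust $k$-supplier problem*.

Charikar, Khuller, Mount and Narasimhan [4, Theorem 3.1] gave a 3-approximation for all three problems. Their algorithm repeatedly picks the disk of radius $r$ with the most uncovered clients, and covers everything within $3r$ of its center. Their proof orders the disks of an optimal solution inductively and charges the optimal clients to covered clients by two rules. It then checks that no client is charged twice. Later work has adapted this charging argument to other settings [2, 6].

The simplest earlier combinatorial analysis that we know is due to Anegg, Vargas Koch and Zenklusen [1, Lemma 5], specialized to uniform matroids. It avoids charging by turning an optimal solution into the greedy one, a center at a time. It still builds an ordering of the optimal centers by induction, with two cases at each step. Another route is to solve a linear program, filter its solution and round it. This gives the factor 3 for suppliers (see [5, Theorem 2]), and the better factor 2 when $F=V$ [3, 10].

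Without outliers the analysis is much easier. When the algorithms of Gonzalez [8] and of Hochbaum and Shmoys [11] fail, they exhibit $k+1$ clients, no two of which can share a center. In this paper we show that the same pigeonhole argument handles outliers, once "at most one per disk" is replaced by "at most $t$ per disk".

Several ingredients come from earlier work. The algorithm is from [4], as is the observation that a disk meeting a greedy disk becomes completely covered. Sets with at most $t$ points in each neighborhood are known in graph theory as *limited packings* [7]. The closest counting argument that we know is that of Guo and Li [9, Lemmas 2.3 and 2.7]. They run a greedy procedure down to a fixed threshold and bound its rounds and its leftover points separately, obtaining a distributed algorithm that allows extra outliers. Our contribution is to trim the greedy sets to a common size and pool them with the leftover clients, which gives the exact bound in one step.

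**1.1 Robust Clustering Results.** We reprove Theorem 3.1 of [4] in full. The hardness and min-sum results of that paper are not treated here.

**Coverage:** For every $r\ge 0$, the $k$ greedy centers cover at least as many clients within radius $3r$ as any $k$ permitted centers cover within radius $r$ (Lemma 2.1). The proof looks only at the run of the algorithm and at one arbitrary disk. No optimal solution is ordered, matched or modified.

**Approximation:** In an arbitrary metric, all three problems have a polynomial time 3-approximation (Theorem 2.1).

**1.2 Extensions.** The same count applies to fractional solutions. Hence the greedy algorithm is within a factor of 3 of the linear programming lower bound (Section 3). The proof of Theorem 2.1 does not use this.

## 2 Robust Clustering by Counting

Fix a radius $r\ge0$. For $v\in F$, the *disk* $D(v)$ is the set of clients within distance $r$ of $v$. The algorithm of [4] runs as follows.

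- Initially all clients are uncovered.
- For $i=1,\dots,k$:
  - Choose $v_i\in F$ whose disk contains the most uncovered clients.
  - Let $G_i$ be the set of uncovered clients in $D(v_i)$.
  - Mark as covered every client within distance $3r$ of $v_i$.
- Answer YES and return $\{v_1,\dots,v_k\}$ if at least $p$ clients are covered. Otherwise answer NO.

Each choice ranges over all of $F$, including points already covered or chosen, and ties are broken arbitrarily. Let $U$ be the set of clients still uncovered at the end. The sets $G_1,\dots,G_k,U$ are pairwise disjoint, since the clients of $G_i$ are first covered in round $i$.

**Lemma 2.1.** *Any $k$ disks together miss at least $|U|$ clients.*

*Proof.* Let $t$ be the largest number of clients of $U$ in a single disk. That disk had at least $t$ uncovered clients in every round, so the greedy choice gives $|G_i|\ge t$ for all $i$. Let $W$ consist of $U$ together with exactly $t$ clients from each $G_i$. Then

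$$|W|=|U|+kt. \tag{2.1}$$

A disk that meets $G_i$ is completely covered by the end of round $i$. Indeed, if $x\in D(v)\cap G_i$ and $y\in D(v)$, then

$$d(v_i,y)\le d(v_i,x)+d(x,v)+d(v,y)\le 3r.$$

Such a disk therefore meets no later set in the list $G_1,\dots,G_k,U$. So every disk meets at most one set in the list, and hence

$$|D(v)\cap W|\le t\qquad\text{for all } v\in F. \tag{2.2}$$

Thus any $k$ disks miss at least $|W|-kt=|U|$ clients of $W$. ∎

All that remains is the usual search for the radius.

**Theorem 2.1** (Charikar, Khuller, Mount and Narasimhan). *In an arbitrary metric, the robust $k$-center problem, the robust $k$-center problem with forbidden centers and the robust $k$-supplier problem each have a polynomial time 3-approximation algorithm. Given the table of distances, it runs in time $O(nm\log(n+m))$.*

*Proof.* A YES answer comes with a solution of cost at most $3r$. If $r\ge OPT$, then some $k$ disks miss at most $n-p$ clients. Lemma 2.1 gives $|U|\le n-p$, so the answer is YES. Since $OPT$ is one of the distances $r_1<\dots<r_q$ between clients and permitted centers, trying all of them gives a 3-approximation in polynomial time.

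For the stated time bound, sort these distances and use binary search. Starting from $a=0$ and $b=q$, maintain that the answer at $r_b$ is YES, and that either $a=0$ or the answer at $r_a$ is NO. This does not require the answers to be monotone in $r$. A NO at $r_a$ implies $r_a<OPT$, so when $b=a+1$ we have $r_b\le OPT$. Return the solution found at $r_b$.

Each run takes $O(nm)$ time if we keep the number of uncovered clients in every disk. A client becomes covered at most once, and then changes at most $m$ counters. Apart from these updates, each of the $k\le n$ rounds takes $O(n+m)$ time. We may assume $k\le m$, since there are only $m$ permitted centers, and so $k(n+m)\le 2nm$. There are $O(\log(n+m))$ runs. ∎

**Remark:** When $t=1$, the set $W$ contains at least $k+1$ clients, no two in a common disk. This is the classical obstruction of [8, 11]. In general, the pair $(W,t)$ certifies a NO answer. One checks (2.2) and $|W|-kt>n-p$, without reference to the algorithm.

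## 3 The linear programming relaxation

For a fixed radius $r$, let $y_v$ be the extent to which center $v$ is opened, and let $z_j$ be the extent to which client $j$ is an outlier. The standard relaxation can be written as follows.

$$\forall\, j\in V\qquad z_j+\sum_{v:\,j\in D(v)}y_v\ \ge\ 1 \tag{3.3}$$

$$\sum_{v\in F} y_v\le k,\qquad \sum_{j\in V} z_j\le n-p,\qquad y,z\ge 0 \tag{3.4}$$

Let $r_{LP}\le OPT$ be the least radius at which this system is feasible. It is one of $r_1,\dots,r_q$, because the disks change only at these radii and are empty below $r_1$. The bound $OPT\le 3r_{LP}$ is known from rounding (see [5]). The set $W$ shows that the greedy solution satisfies the same bound.

**Theorem 3.1.** *The algorithm of Theorem 2.1 returns a solution of cost at most $3r_{LP}$.*

*Proof.* Suppose that $(y,z)$ is feasible at radius $r$, and take $U$, $t$ and $W$ from the run at that radius. Sum (3.3) over $j\in W$. By (2.1), (2.2) and (3.4),

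$$|U|+kt\ =\ |W|\ \le\ \sum_{j\in W}z_j+\sum_{v\in F}y_v\,|D(v)\cap W|\ \le\ (n-p)+kt.$$

Thus the answer is YES for every $r\ge r_{LP}$, and the binary search ends with $r_b\le r_{LP}$. ∎
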